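# The Integrality Gap of Sampled K-Adaptability with Gaussian Data and Lipschitz Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic $K$-adaptability, one prepares $K$ solutions in advance and implements the best of them once the data are observed. Column generation methods solve a linear programming (LP) relaxation of a sample average approximation of this problem. The relaxation is nearly tight in experiments, even when the uncertain parameters outnumber the scenarios. We ask whether its gap can be bounded uniformly in the sample size and the dimension. We assume that the scenarios are independent standard Gaussian vectors and that the cost of each solution, including recourse, is $L$-Lipschitz in the scenario. For every $j\ge3$, we prove that the expected integer optimum with $K+j$ candidates exceeds the expected LP bound with $K$ candidates by $O(L\ln\ln j/\sqrt{\ln j})$. The implied constant is absolute. The rate is optimal up to the factor $\ln\ln j$, and without extra candidates no bound in terms of $L$ and $K$ exists. The proof rests on a dimension-free comparison between a union of independent random clusters and an independent Gaussian sample.

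**Keywords:** Stochastic integer optimization, K-adaptability, Integrality gap, Sample average approximation

## 1 Introduction

We consider a set $X\subseteq\{0,1\}^p$ of binary decisions whose cost under a parameter $\omega\in\mathbb R^q$ is

$$f(\omega,x)=c(\omega)^\top x+\min_y\{d(\omega)^\top y:\ W(\omega)y\ge h(\omega)-T(\omega)x\}.$$

The $K$-adaptable problem with recourse of Aakash et al. (2026) chooses at most $K$ elements of $X$ before $\omega$ is known. Its sample average approximation (SAA) on scenarios $\omega^1,\dots,\omega^N$ is

$$\mathrm{IP}_N(K)=\min_{\mathcal X\subseteq X:\,|\mathcal X|\le K}\ \frac1N\sum_{s\in[N]}\min_{x\in\mathcal X}f(\omega^s,x).\tag{1}$$

Aakash et al. solve LP relaxations of two exponential-size formulations of (1). They report average integrality gaps between 0.01% and 0.26%, and therefore do not embed their methods in branch-and-price.

Their samples have at most 100 scenarios, often fewer than the number of random parameters. In this regime the candidates can overfit the sample, and (1) need not be close to the underlying stochastic problem. An analysis of the limit $N\to\infty$ then gives no information about the LP that is actually solved. We ask whether the gap of the sampled problem admits a bound that holds for all $N$, $p$ and $q$ at once.

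*Related literature.* Stochastic $K$-adaptability was developed by Buchheim and Prünte (2019) and Malaguti et al. (2022). The latter introduced both formulations for the model without recourse. Khir et al. (2026) give a recent application. Problem (1) is a nonmetric $K$-median problem. For arbitrary data, Cornuéjols et al. (1977) bound its gap by a fraction $1/e$ of the distance between the LP value and a trivial upper bound. The rounding methods of Lin and Vitter (1992) and Young (2000) approach the LP value, but multiply the number of medians by a logarithmic factor.

Probabilistic analyses treat specific models. Ahn et al. (1988) study four classical $K$-median models as the number of points grows, and Bramel and Simchi-Levi (1997) prove asymptotic tightness of a set covering relaxation for vehicle routing. Dey et al. (2026) bound the gap of a different relaxation for random two-stage packing programs. We know of no earlier bound for (1) that is uniform in the sample size, the dimension and the Lipschitz cost function.

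*Our contributions.* For standard Gaussian scenarios and $L$-Lipschitz costs, we show that $j\ge3$ extra candidates reduce the expected gap to $O(L\ln\ln j/\sqrt{\ln j})$ (Theorem 1). It follows that, without extra candidates, the expected gap is $O(L\ln\ln K/\sqrt{\ln K}+\Gamma/\sqrt K)$, where $\Gamma$ is the expected distance between the static optimum and the LP bound. Thus the constant fraction of the worst-case theory becomes a vanishing fraction, up to a vanishing multiple of $L$. Two examples show that the first term is optimal up to $\ln\ln K$ and that a term involving $\Gamma$ is necessary. Section 2 states these results.

The proof does not round the LP solution on the given sample. In Section 3 we assemble an artificial sample from subsets used by LP solutions on independent samples. By construction, this planted sample has a cheap integer solution. In Section 4 we show that symmetric Lipschitz functions, including the integer optimum, have almost the same expectation on the planted sample as on a genuine one.

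*Notation.* We write $[n]=\{1,\dots,n\}$ and use $C$ for absolute constants that may change from line to line. The standard Gaussian measure on $\mathbb R^q$ is $G$. A *list* is a finite sequence of points of $\mathbb R^q$, and to *shuffle* it is to put it in uniformly random order. The symbol $G^n$ denotes both the product measure and a list with that law. Unions of multisets are written with $+$.

## 2 Formulations and main results

We make two assumptions throughout: (i) *Gaussian scenarios*: $\omega^1,\dots,\omega^N$ are independent with law $G$; and (ii) *Lipschitz costs*: for each $x\in X$, the function $f(\cdot,x)$ is finite and $L$-Lipschitz in the Euclidean norm.

Assumption (ii) holds for some $L$ if $c,T,h$ are Lipschitz, $d,W$ are fixed, and the recourse problem is dual feasible and has complete recourse. This covers correlated and clipped Gaussian data, including the OR-LIB knapsack instances with recourse of Aakash et al. (2026). It does not cover their instances without recourse or their Bernoulli demands.

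### 2.1 Subset and assignment relaxations

For nonempty $S\subseteq[N]$, let $g(S)=\min_{x\in X}\sum_{s\in S}f(\omega^s,x)$, and let $x_S$ attain the minimum. The relaxation of the subset formulation is

$$\mathrm{LP}_N(K)=\min\Big\{\frac1N\sum_Sg(S)\gamma_S:\ \sum_{S\ni s}\gamma_S=1\ \ \forall s\in[N],\ \ \sum_S\gamma_S\le K,\ \ \gamma\ge0\Big\}.\tag{2}$$

The relaxation of the assignment formulation minimizes $\frac1N\sum_{s,x}f(\omega^s,x)\rho_{sx}$ subject to $\sum_x\rho_{sx}=1$, $0\le\rho_{sx}\le\sigma_x$ and $\sum_x\sigma_x\le K$. A standard argument shows that the two values agree. In one direction, aggregate the weights $\gamma_S$ according to $x_S$. In the other, decompose each vector $(\rho_{sx})_s$ into its upper level sets. Our results therefore apply to both relaxations.

### 2.2 Bounds on the integrality gap

Let $\varepsilon(j)=\ln\ln j/\sqrt{\ln j}$.

**Theorem 1.** *There is an absolute constant $C$ such that, under assumptions (i) and (ii), for all integers $N,K\ge1$ and $j\ge3$,*

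$$\mathbb E\,\mathrm{IP}_N(K+j)\le\mathbb E\,\mathrm{LP}_N(K)+CL\,\varepsilon(j).$$

Both optimal values are $L/\sqrt N$-Lipschitz functions of the sample. By Gaussian concentration, their difference exceeds its mean by more than $2Lt/\sqrt N$ with probability at most $e^{-t^2/2}$.

To remove the extra candidates, define $\Gamma=\mathbb E[\mathrm{IP}_N(1)-\mathrm{LP}_N(K)]$.

**Corollary 1.** *Under (i) and (ii), for all $N$ and all integers $3\le j<K$,*

$$\mathbb E[\mathrm{IP}_N(K)-\mathrm{LP}_N(K)]\le CL\,\varepsilon(j)+\frac{j}{K-1}\,\Gamma.$$

*Proof.* Apply Theorem 1 with $K-j$ in place of $K$. The value (2) is convex in $K$, and $\mathrm{LP}_N(1)\le\mathrm{IP}_N(1)$. Hence $\mathbb E[\mathrm{LP}_N(K-j)-\mathrm{LP}_N(K)]\le j\Gamma/(K-1)$. $\square$

Taking $j=\lceil\sqrt K\rceil$ gives the bound quoted in the introduction. The next two propositions, proved in Appendix A, limit possible improvements. Their instances satisfy (i) and (ii) with $L=1$, and only $c(\omega)$ is random.

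**Proposition 1.** *For every sufficiently large $K$, there are an instance and a sample size $N$ such that $\mathbb E[\mathrm{IP}_N(K+j)-\mathrm{LP}_N(K)]\ge0.1/\sqrt{\ln K}$ for all $0\le j\le K/4$.*

**Proposition 2.** *For every $K\ge2$ and $N=K+1$, there is a sequence of instances with $\Gamma\to\infty$ and $\mathbb E[\mathrm{IP}_N(K)-\mathrm{LP}_N(K)]\ge\big(\frac1{K+1}-o(1)\big)\Gamma$.*

With $K=4j$, Proposition 1 shows that Theorem 1 is sharp up to the factor $\ln\ln j$. Proposition 2 shows that some extra candidates are needed.

### 2.3 Gaussian inequalities

From now on we rescale so that $L=1$. A function $\Psi$ of $n$ points is *admissible* if it is symmetric and 1-Lipschitz in each point. The main example is

$$V_\kappa(A)=\min_{|\mathcal X|\le\kappa}\sum_{a\in A}\min_{x\in\mathcal X}f(a,x).$$

Let $\mathcal W$ be the quadratic Wasserstein distance and $D(\mu)$ the relative entropy of $\mu$ with respect to the standard Gaussian measure of the same dimension. An admissible $\Psi$ is $\sqrt n$-Lipschitz, so

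$$\Big|\int\Psi\,d\mu-\int\Psi\,d\nu\Big|\le\sqrt n\,\mathcal W(\mu,\nu).\tag{3}$$

We use the transportation inequality of Talagrand (1996) and the variational inequality for entropy:

$$\mathcal W(\mu,G^n)^2\le2D(\mu),\tag{4}$$

$$\int F\,d\mu\le D(\mu)+\ln\int e^F\,dG.\tag{5}$$

A 1-Lipschitz function $F$ with mean zero satisfies $\int e^{bF}dG\le e^{b^2/2}$. If a Lipschitz function $F$ vanishes outside a set $E$, then the Gaussian logarithmic Sobolev inequality and Jensen's inequality give

$$\ln\frac1{G(E)}\int F^2\,dG\le2\int|\nabla F|^2\,dG.\tag{6}$$

These tools and Pinsker's inequality are covered by Boucheron et al. (2013).

Finally, let $\mu_t$ be the law of $e^{-t}\xi+\sqrt{1-e^{-2t}}\,\zeta$, where $\xi\sim\mu$ and $\zeta$ is an independent standard Gaussian vector. For $t>0$ and measures $\mu,\nu$ with finite second moments, the integrated evolution variational inequality (Ambrosio et al. 2008, Section 11.2) gives

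$$\mathcal W(\mu_t,\nu)^2+2tD(\mu_t)\le\mathcal W(\mu,\nu)^2+2tD(\nu).\tag{7}$$

## 3 Planted samples

If $K+j\ge N$, each scenario can have its own candidate and Theorem 1 is immediate. We therefore assume $K+j<N$. The solution that puts weight one on every singleton has total weight $N$ and is the cheapest fractional partition. Mixing with it shows that (2) has an optimal solution with $\sum_S\gamma_S=K$. We fix one as a measurable function of the sample.

### 3.1 Blocks and batches

To draw an *ordinary block*, take a fresh sample of $N$ scenarios, choose $S$ with probability $\gamma_S/K$, and list the scenarios of $S$ in random order. To draw an *initial block*, do the same with probabilities $|S|\gamma_S/N$, and start the list at a uniformly random position.

A *batch* of length $m\le N$ consists of the first $m$ points of an initial block followed by independent ordinary blocks. Its *type* $\kappa\in[m]$ is the number of blocks it meets.

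**Lemma 1.** *Every point of a batch $A$ has law $G$, and a new block starts at each position after the first with probability $K/N$. Moreover,*

$$\mathbb E\kappa=1+(m-1)K/N,\qquad\mathbb EV_\kappa(A)\le m\,\mathbb E\,\mathrm{LP}_N(K).$$

*Proof.* At each position, record the current block, together with its sample, and the offset within the block. These records form a Markov chain. An ordinary block has mean size $N/K$. Hence an invariant distribution is obtained by giving each offset $K/N$ times the probability of the ordinary block. This is the initial distribution, so the chain is stationary, and the first offset has probability $K/N$.

At any fixed position, the underlying sample is thus Gaussian, and a pair $(S,s)$ with $s\in S$ has conditional probability $\gamma_S/N$. By (2), $s$ is uniform and independent of the sample, so $\omega^s\sim G$. Serving this point with $x_S$ has expected cost $\mathbb E\sum_S\gamma_Sg(S)/N$. Summing over positions proves the claims. $\square$

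### 3.2 Embedding batches in a Gaussian sample

Different blocks come from different samples. We now show that a small number of batches can nevertheless be found, approximately and disjointly, inside one sample. The argument combines greedy extraction, in the spirit of Bollobás (1988), with the transportation method of Marton (1986).

**Lemma 2.** *Let $n=km\le N$ and $\Lambda=\ln\binom{2N}{n}$. One can couple $k$ independent batches with a list $Y$ of $n$ points such that $Y$ has density at most $e^\Lambda$ with respect to $G^n$, and the shuffled concatenation $\xi$ of the batches satisfies*

$$\mathbb E|\xi-Y|^2\le8n\Lambda/N.$$

*Proof.* We maintain a pool $\zeta\sim G^{2N}$ and a set $O\subseteq[2N]$ of occupied indices, initially empty. Each batch point will be paired with a distinct pool point. For $r=0,\dots,n-1$, let $E_r$ be the event that a new block starts at position $r+1$ of the concatenation. On $E_r$ we have $|O|=r$, and we perform three operations.

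1. Resample the unoccupied pool points from their conditional law given $(E_r,O,\zeta_O)$.
2. Let $\zeta'$ consist of the first $N$ unoccupied points. Using an optimal coupling of its conditional law with $G^N$, generate a sample $\tilde\omega$ from $\zeta'$.
3. Draw the next block from $\tilde\omega$. Pair each point that enters the batch with the corresponding point of $\zeta'$, and add that index to $O$.

The first operation preserves the law of the pool and leaves occupied points unchanged. It also ensures that $\tilde\omega$ has law $G^N$ given the entire past. Thus the blocks form $k$ independent batches, and the final pool is standard Gaussian. Let $Y$ list the paired pool points in the order given by $\xi$. It is a shuffled $n$-subset of the pool, so summing over all such subsets gives the density bound.

Given $E_r$ and $O$, the pool has density at most $1/\Pr(E_r,O)$. Its relative entropy, averaged over $O$, is therefore at most

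$$\ln\binom{2N}{r}+\ln\frac1{\Pr(E_r)}\le2\Lambda,$$

because $\Pr(E_r)\ge1/N$. The chain rule and (4) give $\mathbb E[|\zeta'-\tilde\omega|^2\mid E_r]\le4\Lambda$.

Given $(\zeta',\tilde\omega)$, an ordinary block uses a fixed scenario $s$ with probability at most $1/K$. An initial block uses it with probability at most $\sum_{S\ni s}(|S|\gamma_S/N)(m/|S|)=m/N$. By Lemma 1,

$$\mathbb E|\xi-Y|^2\le n\cdot\frac KN\cdot\frac{4\Lambda}K+k\cdot\frac mN\cdot4\Lambda=\frac{8n\Lambda}N.\qquad\square$$

Let $w(\kappa)$ be $\sqrt m$ times the Wasserstein distance between $G^m$ and the law of a shuffled batch conditioned on its type $\kappa$. Apply Lemma 2 with $k=1$. Given $\kappa$, the list $Y$ has density at most $e^\Lambda/\Pr(\kappa)$. The triangle inequality and (4) yield

$$\mathbb Ew(\kappa)^2\le m(16\Lambda+4\Lambda+4\ln m)\le24m^2\ln(2eN/m).\tag{8}$$

### 3.3 Controlling the number of candidates

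The number of blocks in a planted sample is random. A high-probability bound on this number would not suffice, because the value of one candidate is not bounded in terms of $L$. We need to meet the candidate budget exactly.

Let $v(\kappa)=\mathbb EV_\kappa(G^m)$ for $\kappa\in[m]$, and let $\bar v$ be its lower convex envelope on $[1,m]$. The next lemma is of Shapley–Folkman type (Aubin and Ekeland 1976).

**Lemma 3.** *For every integer $r\ge1$ and every $y\in[1,m]$, there is an integer $\kappa<ry+2$ with $\mathbb EV_\kappa(G^{rm})\le r\bar v(y)+2m$.*

*Proof.* Write $(y,\bar v(y))$ as a convex combination of two points $(\kappa_1,v(\kappa_1))$ and $(\kappa_2,v(\kappa_2))$. Split the $rm$ points into $r$ groups of size $m$, and allocate the budgets $\kappa_1,\kappa_2$ in these proportions. At most one group is fractional, say with weights $\beta$ and $1-\beta$.

To handle that group, take two independent Gaussian lists of length $m$. Partition them optimally into at most $\kappa_1$ and $\kappa_2$ parts. Give weight $\beta$ to the parts of the first list and $1-\beta$ to those of the second. These weights satisfy

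$$\sum_P|P|z_P=m,\qquad\sum_Pz_P\le\beta\kappa_1+(1-\beta)\kappa_2,\qquad0\le z\le1.$$

Move to a vertex of this polytope without increasing the weighted cost. It has at most two fractional coordinates, so it uses fewer than $\beta\kappa_1+(1-\beta)\kappa_2+2$ parts. If two numbers $|P|z_P|$ are nonintegral, round up the one with smaller cost per point and round down the other. Then keep the $|P|z_P$ cheapest points of each part.

We have selected $m$ of $2m$ Gaussian points and served them at expected cost at most $\beta v(\kappa_1)+(1-\beta)v(\kappa_2)$. The shuffled selection has density at most $4^m$. By (3) and (4), replacing it with $G^m$ changes the expected optimum by at most $m\sqrt{2\ln4}\le2m$. $\square$

**Lemma 4.** *Let $1\le J<N$ and $m=\lceil N/J\rceil$. For independent batches $A_1,\dots,A_J$,*

$$\mathbb EV_{K+J+1}(A_1,\dots,A_J)\le Jm\,\mathbb E\,\mathrm{LP}_N(K)+CJ^{3/4}m\sqrt{\ln(2eJ)}.$$

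*Proof.* Let $\kappa_1,\dots,\kappa_J$ be the types. Consider the three statistics $\kappa$, $-\kappa$ and $(v-\bar v)(\kappa)$. Let $\theta\ge0$ be the maximum, over these statistics $z$ and thresholds $t$, of

$$\#\{i:z(\kappa_i)>t\}-J\Pr(z(\kappa)>t).$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $\Pr(\theta>t)\le6e^{-2t^2/J}$, so $\mathbb E\theta\le C\sqrt J$.

For each statistic, mark the $\min\{J,\lfloor\theta\rfloor+1\}$ indices with the largest values. Let $R$ be the set of marked indices and $r=|R|$. Then $r\ge1$ and $\mathbb Er\le C\sqrt J$. No upper level set of a statistic contains more unmarked types than $J$ times its probability. Consequently,

$$\sum_{i\notin R}F(\kappa_i)\le J\,\mathbb EF(\kappa)\tag{9}$$

whenever $F$ is a nonnegative, nondecreasing function of one of the statistics.

Define $y$ by $\sum_{i\notin R}\kappa_i+ry=J\,\mathbb E\kappa$. Applying (9) to $\kappa-1$ and $m-\kappa$ shows that $y\in[1,m]$. Let $\lambda$ be an affine function supporting $\bar v$ at $y$. Then $\bar v-\lambda$ is the sum of two nonnegative monotone functions. Apply (9) to both and to $v-\bar v$. The definition of $y$ accounts exactly for the affine part, and we obtain

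$$\sum_{i\notin R}v(\kappa_i)+r\bar v(y)\le J\,\mathbb Ev(\kappa).\tag{10}$$

Now condition on the types and replace the marked batches with independent Gaussian points. By (3), the expected optimum changes by at most $\sum_{i\in R}w(\kappa_i)$. Serve each unmarked batch with $\kappa_i$ candidates and the new points as in Lemma 3. Since $J(m-1)<N$, the number of candidates is less than $J\,\mathbb E\kappa+2\le K+J+2$.

Put $\hat v(\kappa)=\mathbb E[V_\kappa(A)\mid\kappa]$, so that $|\hat v-v|\le w$. By (10), the conditional expectation of $V_{K+J+1}(A_1,\dots,A_J)$ is at most

$$\sum_{i=1}^J(\hat v-v)(\kappa_i)+J\,\mathbb Ev(\kappa)+2\sum_{i\in R}w(\kappa_i)+2m.$$

The first two terms have total expectation $J\,\mathbb E\hat v(\kappa)$, which Lemma 1 bounds. By Cauchy–Schwarz, $\mathbb E\sum_{i\in R}w(\kappa_i)\le(\mathbb Er\cdot J\,\mathbb Ew^2)^{1/2}$. Inequality (8) completes the proof. $\square$

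## 4 Comparison with an independent sample

It remains to compare the planted sample with a Gaussian one. The next theorem does this for general random lists, with arbitrary dependence inside each list.

**Theorem 2.** *Let $J$ exceed a sufficiently large absolute constant, and let $k$ be an integer with $\sqrt J\le k\le J/\ln^2J$. Let $A_1,\dots,A_J$ be independent, identically distributed lists of $m$ points, each point having law $G$. Suppose that the law of the shuffled concatenation of $A_1,\dots,A_k$ has relative entropy at most $\eta km$, where $\eta\ge1$. Then every admissible $\Psi$ satisfies*

$$\big|\mathbb E\Psi(A_1,\dots,A_J)-\mathbb E\Psi(G^{Jm})\big|\le CJm\,\frac{\eta}{\sqrt{\ln J}}.$$

Inequality (4) alone gives an error of order $\sqrt\eta$ per point. The improvement arises because a typical list affects the marginal cost of a new point substantially only on a set of very small Gaussian measure. On such sets, (6) is strong.

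### 4.1 A martingale inequality

**Lemma 5.** *Let $b,\tau>0$, and let $0=M_0,M_1,\dots,M_k$ be a martingale of uniformly bounded, 2-Lipschitz functions on $\mathbb R^q$. Suppose that its increments $\Delta_i$ almost surely satisfy*

$$\mathbb E[\Delta_i(\omega)^2\mid\text{past}]\le\tau\ \text{ for every }\omega,\qquad G(\{b\Delta_i>1\})\le e^{-32b^2}.$$

*Then $\mathbb E\int e^{bM_k}dG\le\exp(11kb^2\tau)$.*

*Proof.* Let $E=\{b\Delta_i>1\}$ and $F=(e^{bM_i/2}-e^{(bM_{i-1}+1)/2})^+$. The function $F$ vanishes outside $E$, and $|\nabla F|\le2be^{bM_i/2}$ almost everywhere on $E$. By (6), $\int F^2dG\le\frac14\int_Ee^{bM_i}dG$. On the other hand,

$$\int_Ee^{bM_i}dG\le2\int F^2dG+2e\int_Ee^{bM_{i-1}}dG.$$

Together these give $\int_Ee^{bM_i}dG\le4e\int_Ee^{bM_{i-1}}dG$. Outside $E$ we use $e^z\le1+z+z^2$ for $z\le1$. Since $4e<11$,

$$\int e^{bM_i}dG\le\int e^{bM_{i-1}}(1+b\Delta_i+11b^2\Delta_i^2)\,dG.$$

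Take conditional expectations and iterate. $\square$

### 4.2 Proof of Theorem 2

By replacing $\Psi$ with $-\Psi$, it suffices to prove an upper bound. Set

$$n=km,\qquad b=\sqrt{\ln J}/10,\qquad\tau=2b^2/J,\qquad\delta=J^{-1/10}.$$

*Step 1: Interpolation.* For a multiset $U$ of at most $Jm$ points, let $\bar\Psi(U)$ be the expectation of $\Psi$ after $U$ is padded to size $Jm$ with independent Gaussian points. Define

$$\phi_U(\omega)=\bar\Psi(U+\omega)-\bar\Psi(U),$$

with $\phi_U=0$ if $|U|=Jm$. Each $\phi_U$ is 1-Lipschitz and has mean zero under $G$.

Retain each point of each list independently with probability $u\in(0,1)$. Let $B_i$ be the retained part of $A_i$; from now on, $A_i$ includes these retention marks. Put $U=B_1+\dots+B_k$ and $\ell=|U|$. Let $B^{(r)}$ denote the union of $r$ fresh independent copies of $B_1$. For fixed $U$, define $\psi_U=\mathbb E\phi_{U+B^{(J-k)}}$.

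Let $\mathbb E^*$ refer to the probability measure, depending on $u$, obtained by reweighting with $(n-\ell)/(n(1-u))$ and choosing $a$ uniformly among the $n-\ell$ discarded points of $A_1,\dots,A_k$. The weight is at most $1/(1-u)$. The derivative of $\mathbb E\bar\Psi(B_1+\dots+B_J)$ in $u$ is $(1-u)^{-1}$ times the expected sum of $\phi_{B_1+\dots+B_J}$ over all discarded points. By symmetry among the lists,

$$\mathbb E\Psi(A_1,\dots,A_J)-\mathbb E\Psi(G^{Jm})=Jm\int_0^1\mathbb E^*\psi_U(a)\,du.\tag{11}$$

Under $\mathbb E^*$, $\ell$ is binomial with parameters $n-1$ and $u$. After integration over $u$, it is uniform on $\{0,\dots,n-1\}$. Form a list $\xi$ from the points of $U$ in random order, then $a$, then the other discarded points in random order. Given $\ell$, this list has the law of the shuffled concatenation of $A_1,\dots,A_k$.

Let $\mu_U$ be the conditional law of $a$ given $U$. Put $\iota_\ell=\mathbb E^*[D(\mu_U)\mid\ell]$, which does not depend on $u$, and $\iota(u)=\mathbb E^*\iota_\ell$. Exchangeability and the chain rule give

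$$\iota_0\le\dots\le\iota_{n-1},\qquad\int_0^1\iota(u)\,du=\frac1n\sum_\ell\iota_\ell\le\eta.\tag{12}$$

By (4), $\mathbb E^*\psi_U(a)\le\sqrt{2\iota(u)}$. Values $u>1-\delta$ therefore contribute at most $\sqrt{2\delta\eta}$ to the integral in (11). We now fix $u\le1-\delta$.

*Step 2: Truncation.* Let $\phi^c$ be $\phi$ clipped to $[-b,b]$, and define $\psi^c$ from $\phi^c$ as above. The Gaussian moment bound gives

$$\int\phi^c\,dG\le\frac1b\int e^{b(-\phi-b)}dG\le\frac1b,\qquad\int e^{b(\phi-b)^+}dG\le2.$$

By Jensen's inequality, the second bound also holds for averages of functions $(\phi-b)^+$. Since $\phi\le\phi^c+(\phi-b)^+$, applying (5) given $U$ yields

$$\mathbb E^*\psi_U(a)\le\mathbb E^*\psi_U^c(a)+\frac{\iota(u)+1}b.\tag{13}$$

*Step 3: Replacing influential lists.* A rare list may change $\psi^c$ on a large set, which would prevent the use of Lemma 5. We arrange for such lists to come from an independent source.

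Under the original probability measure, let $A'_1,\dots,A'_k$ be independent spare copies of $A_1$, with retained parts $B'_i$. We construct lists $\hat A_i$, with retained parts $\hat B_i$, sequentially. At stage $i$, write $U_i=\hat B_1+\dots+\hat B_{i-1}$ and define

$$\Phi_i^B=\mathbb E\phi^c_{U_i+B+B^{(J-i)}}-\mathbb E\phi^c_{U_i+B^{(J-i+1)}},$$

where the expectations are over the fresh copies only. For $B$ distributed as $B_1$ and every fixed $\omega$,

$$\mathbb E_B\Phi_i^B(\omega)=0,\qquad\mathbb E_B\Phi_i^B(\omega)^2\le\frac{b^2}{J-i+1}\le\tau.\tag{14}$$

Indeed, $\phi^c_{U_i+B^{(J-i+1)}}(\omega)$ has variance at most $b^2$. Its centered projections onto the individual copies are orthogonal and have equal norm. This is the simplest case of the variance-drop principle used by Artstein et al. (2004).

Call $B$ *heavy* if $\|\Phi_i^B\|_{L^2(G)}^2>\sqrt\tau$, and *light* otherwise. By (14), the conditional probability $\pi_i$ of a heavy $B$ is at most $\sqrt\tau$. Set $\hat A_i=A_i$ if both $B_i$ and $B'_i$ are light. Otherwise set $\hat A_i=A'_i$ and call list $i$ *replaced*.

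Given the past, heavy outcomes of $\hat A_i$ have their original probabilities. Light outcomes have their original probabilities multiplied by $(1-\pi_i)+\pi_i$. Thus the lists $\hat A_i$ are independent copies of $A_1$. Each list is replaced with probability at most $2\sqrt\tau$.

Let $\hat U=\hat B_1+\dots+\hat B_k$. The quantity $\mathbb E^*\psi_U^c(a)$ is the expected sum of $\psi_U^c$ over discarded points, divided by $n(1-u)$. Compute it with the lists $\hat A_i$, and then switch the summation back to the discarded points of the $A_i$. Each replaced list changes the sum by at most $2bm$, so

$$\mathbb E^*\psi_U^c(a)\le\mathbb E^*\psi_{\hat U}^c(a)+4b\sqrt\tau/\delta.\tag{15}$$

*Step 4: The exponential moment.* Consider the martingale of 2-Lipschitz functions

$$M_i=\mathbb E[\psi^c_{\hat U}\mid A_1,\dots,A_i]-\mathbb E\psi^c_{\hat U}.$$

The terms of $\psi^c_{\hat U}-\mathbb E\psi^c_{\hat U}=\sum_i\Phi_i^{\hat B_i}$ are martingale differences for the pairs $(A_i,A'_i)$. Hence $\Delta_i=\mathbb E[\Phi_i^{\hat B_i}\mid A_1,\dots,A_i]$, and (14) gives the variance condition of Lemma 5.

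Given all earlier pairs and $A_i$, the expectation of $\Phi_i^{\hat B_i}$ is zero if $B_i$ is heavy. If $B_i$ is light, it equals

$$(1-\pi_i)\Phi_i^{B_i}+\mathbb E_B\big[\Phi_i^B\,\mathbf 1\{B\text{ heavy}\}\big].$$

Thus $\|\Delta_i\|_{L^2(G)}\le\tau^{1/4}+\tau^{1/2}\le2\tau^{1/4}$ almost surely. For large $J$,

$$G(\{b\Delta_i>1\})\le4b^2\sqrt\tau\le J^{-1/3}\le e^{-32b^2}.$$

Since $11kb^2\tau\le1$, Lemma 5 gives $\mathbb E\int e^{bM_k}dG\le e$.

Draw $a'$ from $\mu_U$, independently of everything else given $U$. Under $\mathbb E^*$, the point $a'$ has law $G$, and the spare lists are independent of $(A_1,\dots,A_k,a')$. Step 2 therefore gives $\mathbb E^*\psi^c_{\hat U}(a')\le\mathbb E^*M_k(a')+1/b$. Apply (5) given $A_1,\dots,A_k$, followed by Jensen's inequality and the bound on the weight. We obtain

$$\mathbb E^*\psi^c_{\hat U}(a')\le\frac1b\Big(\iota(u)+2+\ln\frac1{1-u}\Big).\tag{16}$$

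*Step 5: Comparing $a$ with $a'$.* We show that $\hat U$ reveals little about $a$ beyond what $U$ reveals. The argument adapts the entropy increments of correlation rounding (Raghavendra and Tan 2012). All quantities in this step refer to $\mathbb E^*$.

Let $Z$ record which lists are replaced and which of $\xi_1,\dots,\xi_\ell$ belong to replaced lists. Then $\hat U$ is determined by $\xi_1,\dots,\xi_\ell$, $Z$ and the spare lists. We view $Z$ as a subset of a set of $n+k\le2n$ elements. Its expected density is at most $\bar\pi=2\sqrt\tau/\delta$, so for large $J$ its Shannon entropy satisfies

$$H(Z)\le2n\bar\pi\ln(e/\bar\pi)\le\delta^3n.$$

Condition on a value of $\ell$. Let $H_\ell$ be the resulting entropy of $Z$, and let $I_\ell$ be the conditional mutual information of $a$ and $\hat U$ given $U$. Put $r=\lceil\delta^2n\rceil$ and suppose that $\ell\le(1-\delta)n$. Then $\ell+r\le n$.

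Given $\xi_1,\dots,\xi_\ell$, $Z$ and the spare lists, the next $r$ points of $\xi$ are exchangeable. Each has expected conditional relative entropy at least $\iota_\ell+I_\ell$. By superadditivity, their joint expected conditional relative entropy is at least $r(\iota_\ell+I_\ell)$. It is also at most $\iota_\ell+\dots+\iota_{\ell+r-1}+H_\ell$: the spare lists are independent of $\xi$, and conditioning on $Z$ adds at most $H_\ell$. Therefore

$$I_\ell\le\iota_{\ell+r-1}-\iota_\ell+H_\ell/r.$$

By (12), $\iota_{\ell+r-1}\le2\eta/\delta$ throughout this range. Telescoping gives

$$\frac1n\sum_{\ell\le(1-\delta)n}(\iota_{\ell+r-1}-\iota_\ell)\le\frac{r-1}n\cdot\frac{2\eta}\delta\le2\delta\eta.$$

Moreover, $\mathbb E^*H_\ell/r\le\delta$.

Given $\ell$, Pinsker's inequality bounds the total variation distance between $(\hat U,a)$ and $(\hat U,a')$ by $\sqrt{I_\ell/2}$. After integration over $u$, the values $\ell>(1-\delta)n$ have mass at most $\delta$. Since $|\psi^c|\le b$,

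$$\int_0^{1-\delta}\big|\mathbb E^*\psi^c_{\hat U}(a)-\mathbb E^*\psi^c_{\hat U}(a')\big|\,du\le2b\big(\delta+\sqrt{3\delta\eta/2}\big)\le6b\sqrt{\delta\eta}.\tag{17}$$

*Step 6: Conclusion.* Combining (12), (13) and (15)–(17), the integral in (11) is at most

$$\frac{2\eta+4}b+\frac{4b\sqrt\tau}\delta+(6b+2)\sqrt{\delta\eta}\le\frac{C\eta}{\sqrt{\ln J}}.\qquad\square$$

### 4.3 Proof of Theorem 1

First suppose that $j$ exceeds a sufficiently large absolute constant. Set

$$Q=\lceil\ln^2j\rceil,\qquad k=\lfloor(j-1)/Q\rfloor,\qquad J=Qk,\qquad m=\lceil N/J\rceil.$$

Then $j/2\le J\le j-1$, and $k$ lies in the range required by Theorem 2. Put $n=km$ and $t=n/N$. We have $1/Q\le t\le2/Q$ and $\Lambda=\ln\binom{2N}n\le n\ln(2eQ)$.

Let $A_1,\dots,A_J$ be independent batches. Let $\mu$ and $\nu$ be the laws of $\xi$ and $Y$ in Lemma 2, so that $\mathcal W(\mu,\nu)^2\le8t\Lambda$ and $D(\nu)\le\Lambda$. Inequality (7) and the triangle inequality give

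$$D(\mu_t)\le5\Lambda,\qquad\mathcal W(\mu_t,\mu)\le(\sqrt{10}+\sqrt8)\sqrt{t\Lambda}\le6\sqrt{t\Lambda}.$$

Replace each point $a$ of each batch with $e^{-t}a+\sqrt{1-e^{-2t}}\,\zeta_a$, using independent Gaussian vectors $\zeta_a$. The smoothed batches are independent and identically distributed, and their points have law $G$. The shuffled concatenation of $k$ of them has law $\mu_t$. Theorem 2 thus applies to them with $\eta=5\ln(2eQ)$.

Undo the smoothing one group of $k$ batches at a time. By (3), this changes the expectation of an admissible function by at most

$$6Q\sqrt{nt\Lambda}\le6Jm\sqrt{2\ln(2eQ)/Q}.$$

Taking $\Psi=V_{K+j}$, we conclude that

$$\mathbb EV_{K+j}(G^{Jm})\le\mathbb EV_{K+j}(A_1,\dots,A_J)+CJm\,\varepsilon(j).\tag{18}$$

For the remaining finitely many $j\ge3$, take $J=1$ and $m=N$. Then (18) follows from (3) and (8), since $\varepsilon(j)$ is bounded away from zero.

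In both cases $K+J+1\le K+j$. Lemma 4 and (18), divided by $Jm$, give

$$\mathbb E\,\mathrm{IP}_{Jm}(K+j)\le\mathbb E\,\mathrm{LP}_N(K)+C\varepsilon(j).$$

Finally, $Jm\ge N$, and the expected SAA optimum is nondecreasing in the sample size (Mak et al. 1999). To see this, apply an optimal candidate set for the larger sample to a uniformly random subsample. Hence $\mathbb E\,\mathrm{IP}_N(K+j)\le\mathbb E\,\mathrm{IP}_{Jm}(K+j)$. $\square$

## 5 Conclusion and future work

For Gaussian scenarios and Lipschitz costs, overfitting can make the integrality gap of sampled $K$-adaptability arbitrarily large. Three extra candidates reduce its expectation to $O(L)$, and further candidates drive the bound to zero at a nearly optimal rate, uniformly in the sample size and the dimension.

We have not optimized the constants, so the bounds do not explain the numerical size of the gaps reported for small $K$. The proof also provides no efficient rounding algorithm. It remains open whether the factor $\ln\ln j$ can be removed and whether one extra candidate suffices for an $O(L)$ bound.

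## References

- Aakash A, Luedtke J, Michini C (2026) K-adaptability in stochastic integer optimization with recourse. Preprint, University of Wisconsin–Madison.
- Ahn S, Cooper C, Cornuéjols G, Frieze A (1988) Probabilistic analysis of a relaxation for the k-median problem. *Math. Oper. Res.* 13(1):1–31.
- Ambrosio L, Gigli N, Savaré G (2008) *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. (Birkhäuser).
- Artstein S, Ball K, Barthe F, Naor A (2004) Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.* 17(4):975–982.
- Aubin JP, Ekeland I (1976) Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* 1(3):225–245.
- Bollobás B (1988) The chromatic number of random graphs. *Combinatorica* 8(1):49–55.
- Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).
- Bramel J, Simchi-Levi D (1997) On the effectiveness of set covering formulations for the vehicle routing problem with time windows. *Oper. Res.* 45(2):295–301.
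- Buchheim C, Prünte J (2019) K-adaptability in stochastic combinatorial optimization under objective uncertainty. *Eur. J. Oper. Res.* 277(3):953–963.
- Cornuéjols G, Fisher ML, Nemhauser GL (1977) Location of bank accounts to optimize float. *Management Sci.* 23(8):789–810.
- Dey SS, Molinaro M, Xu J (2026) Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.
- Khir R, Erera A, Toriello A (2026) Plan-based adaptability for stochastic resource allocation. arXiv:2612.12128.
- Lin JH, Vitter JS (1992) ε-approximations with minimum packing constraint violation. *Proc. STOC*, 771–782.
- Mak WK, Morton DP, Wood RK (1999) Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.* 24:47–56.
- Malaguti E, Monaci M, Prünte J (2022) K-adaptability in stochastic optimization. *Math. Program.* 196(1):567–595.
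- Marton K (1986) A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32(3):445–446.
- Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18(3):1269–1283.
- Pickands J (1968) Moment convergence of sample extremes. *Ann. Math. Statist.* 39(3):881–889.
- Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*, 373–387.
- Talagrand M (1996) Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6(3):587–600.
- Young NE (2000) K-medians, facility location, and the Chernoff–Wald bound. *Proc. SODA*, 86–95.

## Appendix A: Proofs of Propositions 1 and 2

### A.1 Independent costs

*Proof of Proposition 1.* Let $p=q=KM$ with $M\ge2$. Let $X$ be the set of coordinate vectors, and let $f(\omega,x)=-\omega^\top x$. Define $t$ by $\Pr(\omega_1>t)=1/K$, so that $t\sim\sqrt{2\ln K}$.

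In the assignment relaxation, set $\sigma_x=1/M$ for all $x$, and assign each scenario equally to its $M$ largest coordinates. The expected cost does not depend on $N$. As $M\to\infty$, it converges to

$$-\mathbb E[\omega_1\mid\omega_1>t]=-t-\frac{1+o(1)}t,$$

where $o(1)$ refers to $K\to\infty$.

Put $K'=\lfloor5K/4\rfloor$. For fixed $M$ and $N\to\infty$, the law of large numbers gives $\mathbb E\,\mathrm{IP}_N(K')\to-\mathbb E\max_{i\le K'}\omega_i$. The Gumbel limit for Gaussian maxima, with convergence of means (Pickands 1968), gives

$$\mathbb E\max_{i\le K'}\omega_i=t+\frac{\gamma_{\mathrm E}+\ln(5/4)+o(1)}t,$$

where $\gamma_{\mathrm E}$ is Euler's constant. We have $1-\gamma_{\mathrm E}-\ln(5/4)>0.19>0.1\sqrt2$. For large $K$, choosing first $M$ and then $N$ sufficiently large proves the claim for $K'$ candidates. It then holds for every smaller number of candidates. $\square$

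### A.2 Overfitting a single scenario

*Proof of Proposition 2.* Let $X=\{(x_0,z)\in\{0,1\}^{1+q}:z\le x_0\mathbf 1\}$, where $\mathbf 1$ is the all-ones vector. Put $\beta=\sqrt{2q/\pi}$ and

$$f(\omega,(x_0,z))=\tfrac34\beta x_0+q^{-1/2}\,\omega^\top(2z-x_0\mathbf 1).$$

This function is linear in $(x_0,z)$ and 1-Lipschitz in $\omega$. We have

$$g(S)=\min\Big\{0,\ \tfrac34\beta|S|-q^{-1/2}\Big\|\sum_{s\in S}\omega^s\Big\|_1\Big\}.$$

As $q\to\infty$, $g(S)/\beta$ converges in mean to $\min\{0,\frac34|S|-\sqrt{|S|}\}$. This limit is $-1/4$ for singletons and zero for larger sets.

Measure objective values in units of $\beta/(4N)$. Then $\mathbb E\,\mathrm{IP}_N(1)\to0$. A partition of $N=K+1$ scenarios into at most $K$ parts has at most $K-1$ singletons, and this number is attainable. Hence $\mathbb E\,\mathrm{IP}_N(K)\to-(K-1)$.

In (2), give weight $1-1/K$ to each singleton and weight $1/K$ to $[N]$. This solution is feasible, so $\mathbb E\,\mathrm{LP}_N(K)$ converges to a value at most $-(K^2-1)/K$. The ratio of the expected gap to $\Gamma$ therefore has a limit of at least $1-K/(K+1)=1/(K+1)$. Since $\beta\to\infty$, we also have $\Gamma\to\infty$. $\square$
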